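# The Sample Complexity of Simulation Optimization with Brownian Field Kernels: Randomization Halves the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownian field kernels yield convergence rates for simulation optimization in which the dimension $d$ enters only through a logarithmic factor and a constant. Such rates are silent about budgets that are polynomial in $d$. We instead fix the optimality gap $\epsilon$ and determine how the budget must grow with $d$ over the unit ball of the kernel's Hilbert space, with all variables equally important. There are explicit thresholds $1/2=\epsilon_1>\epsilon_2>\cdots$ with the following property. For $\epsilon_{p+1}<\epsilon<\epsilon_p$, the best deterministic algorithm needs a number of noise-free samples of exact order $(d\log d)^p$, whereas the best randomized algorithm needs $d^{\max\{1,p/2\}}$, up to logarithmic factors. With noise, the budget remains polynomial, but the halving of the exponent is lost. Classical sparse grids need exponentially many samples.

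## 1. Introduction

Simulation models often have many decision variables and can be run only a modest number of times per variable. For such problems, Ding, Tuo, and Zhang (2021) proposed the algorithm KEIBS, which combines a Brownian field (BF) kernel with a sparse grid. With $N$ noise-free samples, they bound its optimality gap by $\mathcal O(N^{-1/2}(\log N)^{3(d-1)/2})$. They interpret this as largely avoiding the curse of dimensionality.

This bound concerns fixed $d$, and it increases in $N$ until $N=e^{3(d-1)}$. Their experiments, by contrast, reach $d=100$ with $N\le4000$. We therefore ask the question in the other order. *For a fixed optimality gap, how many samples does the BF function class require as $d\to\infty$, and should they lie on a predetermined grid?*

### 1.1. Main Contributions

First, we show that the class has no curse of dimensionality at any fixed accuracy, and we find the exact order of its deterministic sample complexity. The exponent of $d$ jumps at explicit thresholds that do not depend on the kernel parameters. The order is attained by a grid anchored at a corner of the cube. The centered grid used by KEIBS needs exponentially many points.

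Second, and mainly, we show that randomization halves the exponent of $d$, down to a floor of one, and that it can do no more. The algorithm perturbs about $\sqrt d$ variables at once. The lower bound must handle exact samples, which can reveal arbitrarily faint signals. We construct a small Gaussian perturbation that hides the relevant signal from any polynomial number of points that move substantially more than $\sqrt d$ variables.

Third, we show that noise removes this advantage, although the complexity remains polynomial.

### 1.2. Related Work

On convex symmetric classes, deterministic optimization and uniform approximation have the same error up to a constant factor (Wasilkowski 1984, Novak 1988). Kuo, Wasilkowski, and Woźniakowski (2008) study uniform approximation for BF kernels. They show that the unweighted problem admits no complexity bound that is polynomial jointly in $d$ and $1/\epsilon$. Our deterministic lower bound uses their type of trace argument. To our knowledge, the growth in $d$ at fixed $\epsilon$ was not known for this class, for either deterministic or randomized algorithms.

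Kunsch (2018) proves the curse for periodic tensor product spaces and breaks it with random linear functionals, which a simulator cannot supply. Krieg, Novak, and Ullrich (2024) and Krieg (2026) bound the possible gain from randomization over general convex classes. The latter also obtains large gains for optimization, using classes of linear functions whose values are arbitrary linear measurements. For classical Hölder classes, randomization does not improve the rate (Novak 1988).

The closest precursor of our deterministic upper bound comes from learning theory: under product distributions, conjunctions are approximated by polynomials of degree $\mathcal O(\log(1/\epsilon))$ (Blais, O'Donnell, and Wimmer 2008; Feldman and Kothari 2014). Lemma 1 is an $L^2$ version of this fact. We also use color coding (Alon, Yuster, and Zwick 1995), sketching with medians of means (Alon, Matias, and Szegedy 1999), and the classical perceptron argument. In Lemma EC.4, Step 1 adapts partial identification (Wigderson and Yehudayoff 2016), and Step 2 is inspired by rank concentration (Agrawal, Saha, and Saxena 2013).

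Section 2 formulates the problem. Sections 3 and 4 treat the kernel and the grids. Section 5 gives the algorithm, Section 6 states the complexity results, and Section 7 concludes. The proofs are in the supplemental material.

## 2. Problem Formulation

Fix $\theta,\gamma>0$. Let $\mathscr H$ be the reproducing kernel Hilbert space on $[0,1]^d$ with the BF kernel
$$k(x,x')=\prod_{j=1}^d\frac{\theta+\gamma(x_j\wedge x_j')}{\theta+\gamma}.$$
The denominator makes $\max_xk(x,x)=1$, so that accuracies are comparable across dimensions. We wish to maximize an unknown $f\in\mathscr H$.

**Assumption 1.** $\|f\|\le1$. In particular, $\|f\|_\infty\le1$.

**Assumption 2.** A sample at $x$ equals $f(x)$ plus an independent draw from a distribution, possibly depending on $x$, with mean zero and variance at most $\sigma^2$.

An algorithm takes at most $N$ samples, possibly adaptively, and returns a point $\widehat x$. Randomized algorithms are assumed measurable. The error of an algorithm is the supremum of $\mathbb E[\max f-f(\widehat x)]$ under Assumptions 1 and 2.

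For $\sigma=0$, let $N^{\rm det}(\epsilon,d)$ and $N^{\rm ran}(\epsilon,d)$ be the smallest budgets with which deterministic and randomized algorithms achieve error at most $\epsilon$. For $\sigma>0$, define $N^\sigma(\epsilon,d)$ likewise, allowing randomization.

Throughout, $d$ is sufficiently large. Constants $c,C>0$ may depend on any fixed parameter, but not on $d$ or $f$. The notation $\widetilde{\mathcal O}$ hides powers of $\log d$, and $[d]=\{1,\dots,d\}$.

## 3. Brownian Fields

### 3.1. Anchoring at the Corner

Substitute $1+t_j=(\theta+\gamma)/(\theta+\gamma x_j)$. Then $t\in[0,T]^d$ with $T=\gamma/\theta$, and $t=0$ is the corner $x=(1,\dots,1)$. In these variables,
$$k(t,t')=v(t)v(t')\prod_j(1+t_j\wedge t'_j),\qquad v(t)=k(t,t)=\prod_j(1+t_j)^{-1}.$$
The kernel $1+t\wedge t'$ has squared norm $F(0)^2+\int (F')^2$. Taking tensor products gives the standard anchored decomposition
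$$f=v\sum_{u\subseteq[d]}F_u,\qquad F_u(t)=\int_{\prod_{j\in u}[0,t_j]}g_u,\qquad \|f\|^2=\sum_u\|g_u\|_2^2, \tag{1}$$
where $F_\emptyset=g_\emptyset=f(0)$. By the Cauchy–Schwarz inequality,
$$F_u(t)^2\le\|g_u\|_2^2\prod_{j\in u}t_j. \tag{2}$$
Write $P_{\le p}f$ and $P_{\ge p}f$ for the parts of (1) with $|u|\le p$ and $|u|\ge p$.

Since $|f|\le\sqrt v$, only points near the corner can have large values. This alone does not give a polynomial budget: the set $\{0,1/d\}^d$ already contains exponentially many points whose kernel sections are a constant distance apart.

### 3.2. Accuracy Thresholds

For $p\ge1$, define
$$\epsilon_p^2=\max_{Q>0}\ e^{-Q}\,\mathbb P(\mathrm{Poisson}(Q)\ge p). \tag{3}$$
This sequence is strictly decreasing. Markov's inequality for $2^{\mathrm{Poisson}(Q)}$ and the choice $Q=p/2$ give $2^{-p}/(e\sqrt p)\le\epsilon_p^2\le2^{-p}$.

**Lemma 1.** *For every $f\in\mathscr H$, $\|P_{\ge p}f\|_\infty\le\epsilon_p\|f\|$.*

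## 4. Sparse Grids

### 4.1. Classical Sparse Grids

KEIBS chooses a level $\tau$ whose classical sparse grid fits in the budget, so $2^\tau-1\le N$. It samples only from the grid of level $\tau+1$. Hence each of its design points has at most $\log_2(N+1)$ coordinates with $x_j\neq1/2$.

**Proposition 1.** *There is $c>0$ such that, for $\sigma=0$ and $N\le e^{cd}$, every deterministic algorithm with this property has error at least $1/2-o(1)$.*

### 4.2. Anchored Sparse Grids

Fix $\eta\in(0,1)$. Let $\Gamma$ consist of $0$ and those numbers $\eta^2d^{-1}(1+\eta^2)^i$, $i=0,1,\dots$, that lie in $[0,T]$. Then $|\Gamma|=\mathcal O(\log d)$. Define
$$\mathcal G_p=\{s\in\Gamma^d:\ s\text{ has at most }p\text{ nonzero coordinates}\},\qquad|\mathcal G_p|=\mathcal O((d\log d)^p).$$

**Lemma 2.** *For every $f\in\mathscr H$, $\|f\|_\infty\le\max_{\Gamma^d}|f|+\eta\|f\|$.*

## 5. Algorithm

### 5.1. Structure

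*Stage 1.* Construct an estimate $\widehat h$ with
$$|\widehat h-P_{\le p}f|\le\eta\quad\text{on }\Gamma^d. \tag{4}$$

*Stage 2.* Start with $\mathcal C=\{g:\|g\|\le1,\ |\widehat h-P_{\le p}g|\le\eta\text{ on }\Gamma^d\}$ and repeat the following steps.

1. Let $g$ be the element of $\mathcal C$ of least norm, and let $t$ maximize $g$.
2. Obtain an estimate $y$ of $f(t)$ by sampling.
3. If $y\ge g(t)-2\eta$, return $t$. Otherwise, retain in $\mathcal C$ only the functions whose value at $t$ is at most $y+\eta$.

If $\mathcal C$ is ever empty, return any point.

**Proposition 2.** *Suppose that (4) holds and that each $y$ is within $\eta$ of $f(t)$. Then Stage 2 stops within $\lceil\eta^{-2}\rceil$ iterations, with optimality gap at most $\epsilon_{p+1}+6\eta$.*

Stage 2 removes the usual factor of two between approximation error and optimality gap. Here that factor would change the exponent of $d$.

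### 5.2. Details

A deterministic Stage 1 samples $\mathcal G_p$. This determines $P_{\le p}f$ on $\Gamma^d$ exactly, because
$$F_u(s)=\sum_{u'\subseteq u}(-1)^{|u\setminus u'|}(f/v)(s\mathbf 1_{u'}),$$
where $s\mathbf 1_{u'}$ sets the coordinates outside $u'$ to zero.

A randomized Stage 1 takes mixed differences along random groups of coordinates. With slightly fewer than $\sqrt d$ coordinates per group, a difference of order $q$ probes nearly $d^{q/2}$ interactions, while higher interactions contribute little. We first screen for influential coordinates and then estimate their joint effects. Section EC.2 specifies both steps.

**Proposition 3.** *For fixed $p\ge1$ and $\eta$, a randomized Stage 1 achieves (4) with probability $1-o(1)$, uniformly in $f$. It uses $\widetilde{\mathcal O}(d+d^{p/2})$ samples if $\sigma=0$, and $\widetilde{\mathcal O}(d^{p+1})$ samples if $\sigma>0$.*

## 6. Asymptotic Analysis

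In this section, fix $p\ge1$ and $\epsilon_{p+1}<\epsilon<\epsilon_p$, and let $d\to\infty$.

### 6.1. Noise-free Samples

**Theorem 1.** $N^{\rm det}(\epsilon,d)\asymp(d\log d)^p$.

**Theorem 2.**
$$c\max\Big\{\frac d{\log d},\ \frac{d^{p/2}}{(\log d)^{4p}}\Big\}\le N^{\rm ran}(\epsilon,d)\le\widetilde{\mathcal O}\big(d^{\max\{1,p/2\}}\big).$$

### 6.2. Noisy Samples

**Theorem 3.** *For fixed $\sigma>0$,* $\ c(d\log d)^p\le N^\sigma(\epsilon,d)\le\widetilde{\mathcal O}(d^{p+1})$.

All three upper bounds follow from Section 5 on choosing $6\eta<\epsilon-\epsilon_{p+1}$. With noise, each $y$ in Stage 2 is an average of $d$ replications. All failure events then have probability $o(1)$, and the gap never exceeds $2$. The lower bounds are proved in Sections EC.3 and EC.4.

### 6.3. Summary of Sample Complexities

The table lists the noise-free complexities up to logarithmic factors, with rounded thresholds.

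| Optimality gap $\epsilon$ | Deterministic | Randomized |
|---|---|---|
| $(0.319,\ 0.5)$ | $d$ | $d$ |
| $(0.211,\ 0.319)$ | $d^2$ | $d$ |
| $(0.142,\ 0.211)$ | $d^3$ | $d^{3/2}$ |
| $(0.096,\ 0.142)$ | $d^4$ | $d^2$ |

As $\epsilon\to0$, the two exponents are asymptotic to $2\log_2(1/\epsilon)$ and $\log_2(1/\epsilon)$. For $\epsilon>1/2$, the algorithm with $p=0$ uses a bounded number of noise-free samples.

## 7. Concluding Remarks

The BF class escapes the curse of dimensionality at every fixed accuracy, provided the design is anchored where the kernel's variance is largest. For $\epsilon<\epsilon_2$, randomization improves on every deterministic noise-free design by a power of $d$.

Three matters are not settled here. Theorem 3 leaves a gap of a factor of about $d$. The exact order at $\epsilon=\epsilon_p$ is not determined. Finally, we count only samples, and we claim neither computational efficiency nor practical constants.

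---

# Supplemental Material

## EC.1. The Kernel, the Grids, and Stage 2

Write $k_t=k(t,\cdot)$.

**Proof of Lemma 1.** By (2),
$$|P_{\ge p}f(t)|^2\le\|f\|^2v(t)^2\sum_{|u|\ge p}\prod_{j\in u}t_j=\|f\|^2v(t)\,\mathbb P\Big(\sum_j\xi_j\ge p\Big),$$
where the $\xi_j$ are independent Bernoulli variables with $\mathbb P(\xi_j=0)=1/(1+t_j)$. Each $\xi_j$ is stochastically dominated by a Poisson variable with mean $\log(1+t_j)$. Apply (3) with $Q=-\log v(t)$. ∎

**Proof of Lemma 2.** Round $t$ down to $s\in\Gamma^d$. Since $t_j-s_j\le\eta^2(1/d+s_j)$,
$$\log\frac{v(s)}{v(t)}\le\sum_j\frac{t_j-s_j}{1+s_j}\le\eta^2\big(1-\log v(s)\big).$$
Also $k(s,t)=v(t)$. Hence $\|k_s-k_t\|^2=v(s)-v(t)\le\eta^2v(s)(1-\log v(s))\le\eta^2$. ∎

**Proof of Proposition 1.** Let $B_x=\prod_j[0,(\theta+\gamma x_j)/(\theta+\gamma)]$, so that $k(x,x')=\mathrm{vol}(B_x\cap B_{x'})$. Run the algorithm on the zero function. Let $E\subseteq[0,1]^d$ be the complement of the union of the boxes at the sampled points. Then
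$$1-\mathrm{vol}(E)\le N\Big(\frac{\theta+\gamma/2}{\theta+\gamma}\Big)^{d-\log_2(N+1)}=o(1)$$
if $c$ is small. The function $f(x)=\mathrm{vol}(B_x\cap E)$ has norm at most one, vanishes at the sampled points, and has maximum $1-o(1)$. The algorithm returns the same point for $f$ and $-f$, so the two gaps sum to at least $1-o(1)$. ∎

**Proof of Proposition 2.** The set $\mathcal C$ is closed and convex, and it always contains $f$. Its element $g$ of least norm satisfies
$$\|g'-g\|^2\le\|g'\|^2-\|g\|^2\qquad\text{for all }g'\in\mathcal C.$$
If an iteration does not stop, the next element $g'$ has $g'(t)<g(t)-\eta$. Thus $\|g'-g\|>\eta$, and the squared norm increases by more than $\eta^2$. This happens fewer than $\eta^{-2}$ times.

At termination, $\|f-g\|\le1$ and $|P_{\le p}(f-g)|\le2\eta$ on $\Gamma^d$. Lemmas 1 and 2 give $\|f-g\|_\infty\le\epsilon_{p+1}+3\eta$. Therefore $\max f\le g(t)+\epsilon_{p+1}+3\eta\le f(t)+\epsilon_{p+1}+6\eta$. ∎

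## EC.2. Proof of Proposition 3

Put $\alpha=(\log d)^{-p-1}$. Norms of arrays are Euclidean. We use two standard facts.

- Call a random vector $W$ *$K$-bounded* if $\mathbb E\langle b,W\rangle^2\le K\|b\|^2$ for all $b$. A tensor product of independent $K_l$-bounded vectors is $\prod_lK_l$-bounded.
- If each of $n$ independent estimates is within $\Delta$ of a target with probability at least $3/4$, then so is their median, except with probability $e^{-n/8}$.

### EC.2.1. Reduction to Multilinear Forms

If $v(s)\le\eta^2$, set $\widehat h(s)=0$, which satisfies (4) at $s$. For all other $s\in\Gamma^d$, we have $\sum_js_j\le\eta^{-2}$. Estimate $F_\emptyset$ by averaging $d$ samples at $0$.

Fix $1\le q\le p$. A uniformly random partition $(J_1,\dots,J_q)$ of $[d]$ separates the elements of a given $q$-set with probability $q!/q^q$. By Hoeffding's inequality and a union bound, there is a list of $L=\mathcal O(\log d)$ partitions in which every $q$-set is separated with this frequency, up to relative error $\eta/(2p)$.

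For each listed partition and each $(\tau_1,\dots,\tau_q)\in(\Gamma\setminus\{0\})^q$, define an array indexed by subsets $u_l\subseteq J_l$:
$$a_{u_1,\dots,u_q}=F_{u_1\cup\dots\cup u_q}\Big(\sum_l\tau_l\mathbf 1_{u_l}\Big)\prod_l\tau_l^{-|u_l|/2}.$$
By (2), $\|a\|\le1$. Let $A$ be the part of $a$ in which every $u_l$ is a singleton. We identify $j$ with $\{j\}$ and pad arrays with zeros as needed.

It suffices to estimate, within $C\alpha$ and with failure probability $\mathcal O(1/d)$, all the numbers
$$\langle A,y_1\otimes\dots\otimes y_q\rangle,\qquad y_l=\sqrt{\tau_l}\,\mathbf 1_{S_l},\quad S_l\subseteq J_l,\quad\tau_l|S_l|\le\eta^{-2}. \tag{EC.1}$$
To see this, take $S_l=\{j\in J_l:s_j=\tau_l\}$, sum over the $\tau_l$ and the partitions, and multiply by $v(s)q^q/(q!L)$. By (2), the result is within $\eta/(2p)$ of $v(s)\sum_{|u|=q}F_u(s)$. The estimation errors add up to $\mathcal O(\alpha\log^pd)=o(1)$, and only $\mathcal O(\log^{p+1}d)$ arrays are involved.

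### EC.2.2. Random Differences

Consider one group $J$ with step $\tau$. Choose $0<\pi\le1/2$ such that
$$\pi\tau\le\alpha^2,\qquad|J|\pi^2\tau\le\alpha^2. \tag{EC.2}$$
Let $R,R'$ be independent subsets of $J$, each containing every element independently with probability $\pi$. Put
$$\varsigma^2=\tau\pi(1-\pi),\qquad\Phi(R)=\big(\tau^{|u|/2}\mathbf 1\{u\subseteq R\}\big)_{u\subseteq J},\qquad X=\frac{\Phi(R)-\Phi(R')}{\sqrt2\,\varsigma}.$$
Let $z$ be the singleton part of $X$. The $z_j$ are independent and symmetric, with $\mathbb Ez_j^2=1$ and $z_j^2\le1/\pi$.

**Lemma EC.1.**

*(a) $X-z$ is $C\alpha^2$-bounded. In particular, $X$ is $C$-bounded.*

*(b) For each $b$, there are $I_j\ge0$ with $\sum_jI_j\le C\|b\|^2$ and $\mathbb E[\langle b,X\rangle^2z_j^2]\le C\|b\|^2+2I_j/\pi$.*

*(c) For $b,y\in\mathbb R^J$, $\ \mathbb E[\langle b,z\rangle^2\langle y,z\rangle^2]\le3\|b\|^2\|y\|^2+\pi^{-1}\sum_jb_j^2y_j^2$.*

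**Proof.** Write $\sqrt\tau\,\mathbf 1\{j\in R\}=\mu+\varsigma\chi_j$ with $\mu=\pi\sqrt\tau$. Let $\chi_u=\prod_{j\in u}\chi_j$, and define $\chi'_u$ from $R'$ in the same way. Then we have the orthonormal expansion
$$\langle b,X\rangle=\sum_{u\ne\emptyset}\tilde b_u\varsigma^{|u|-1}\frac{\chi_u-\chi'_u}{\sqrt2},\qquad\tilde b_u=\sum_{u'\supseteq u}b_{u'}\mu^{|u'\setminus u|}.$$
By Cauchy–Schwarz,
$$(\tilde b_u-b_u)^2\le\big((1+2\mu^2)^{|J|}-1\big)\sum_{u'\supseteq u}2^{-|u'\setminus u|}b_{u'}^2 .$$
Multiply by $2^{-|u|}$, sum over $u$, and use (EC.2). This gives
$$\sum_u2^{-|u|}(\tilde b_u-b_u)^2\le C\alpha^2\|b\|^2,\qquad\sum_u2^{-|u|}\tilde b_u^2\le C\|b\|^2.$$
Since $\varsigma^2\le\alpha^2\le1/4$, part (a) follows from
$$\mathbb E\langle b,X-z\rangle^2=\sum_j(\tilde b_j-b_j)^2+\sum_{|u|\ge2}\tilde b_u^2\varsigma^{2|u|-2}.$$

For (b), put $I_j=\sum_{u\ni j}\tilde b_u^2\varsigma^{2|u|-2}$. The bound on $\sum_jI_j$ holds because $|u|\varsigma^{2|u|-2}\le C2^{-|u|}$. Split the expansion according to whether $j\in u$. The terms without $j$ are independent of $z_j$. For the others, use $z_j^2\le1/\pi$.

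Part (c) follows by expanding and using $\mathbb Ez_j^4\le1/\pi$. ∎

Draw such vectors $X_l,z_l$ independently for the $q$ groups. By (1),
$$(f/v)\Big(\sum_l\tau_l\mathbf 1_{R_l}\Big)=\Big\langle a,\bigotimes_l\Phi_l(R_l)\Big\rangle .$$
Hence $Y=\langle a,\bigotimes_lX_l\rangle$ can be computed from $2^q$ function values. By (a) and telescoping, $\bigotimes_lX_l-\bigotimes_lz_l$ is $C\alpha^2$-bounded. The same holds for any subfamily of the groups.

### EC.2.3. Screening

For $j\in J_1$, let $A_j$ and $a_j$ be the slices of $A$ and $a$ with first index $j$. The following lemma applies equally to the other groups.

**Lemma EC.2.** *Let $\sigma=0$ and $\tau_1\ge d^{-1/2}$. With $\widetilde{\mathcal O}(d^{q/2})$ samples, one can find $J_1'\subseteq J_1$ such that, with probability at least $1-1/d$,*
$$\tau_1|J_1'|\le C\alpha^{-2},\qquad\sum_{j\in S\setminus J_1'}\|A_j\|^2\le C\alpha^2\quad\text{for all }S\subseteq J_1\text{ with }\tau_1|S|\le\eta^{-2}.$$

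**Proof.** Use $\pi=\alpha^3d^{-1/2}$ in every group. This satisfies (EC.2). Write $X_*=\bigotimes_{l\ge2}X_l$ and $z_*=\bigotimes_{l\ge2}z_l$, both equal to $1$ if $q=1$. Independently draw

- $n_1=\lceil\alpha^{-2}/\pi\rceil$ copies of $X_1$, and
- $n_2=\lceil\alpha^{-2}(3+1/\pi)^{q-1}\rceil$ copies of $X_*$.

Observe $Y$ for all $n_1n_2=\widetilde{\mathcal O}(d^{q/2})$ pairs. Let $\widehat a_j$ be the average of $z_{1,j}\,a(X_1,\cdot)$ over the first family, where $a(X_1,\cdot)$ denotes contraction in the first index. Let $\|b\|_*^2$ be the average of $\langle b,X_*\rangle^2$ over the second family. Then $H_j=\|\widehat a_j\|_*$ is computable from the observations, and
$$\big|H_j-\|A_j\|\big|\le\|\widehat a_j-a_j\|_*+\|a_j-A_j\|_*+\big|\|A_j\|_*-\|A_j\|\big|.$$
We bound the mean square of each term.

The first is at most $C\,\mathbb E\|\widehat a_j-a_j\|^2$. The bias of $\widehat a_j$ is $\mathbb E[z_{1,j}\,a(X_1-z_1,\cdot)]$. By Bessel's inequality and (a), the squared biases sum over $j$ to at most $C\alpha^2$. Applying (b) to each column of $a$ bounds the variance by $C\alpha^2(\pi+I_j)$, where $\sum_jI_j\le C$.

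The second is at most $C\alpha^2\|a_j\|^2$, because $\langle a_j-A_j,X_*\rangle=\langle a_j,X_*-z_*\rangle$.

For the third, summing (c) over pairs of rows gives $\mathbb E\|Bz\|^4\le(3+1/\pi)\|B\|^4$ for every matrix $B$. Iterating gives $\mathbb E\langle A_j,z_*\rangle^4\le(3+1/\pi)^{q-1}\|A_j\|^4$. Thus $\|A_j\|_*^2$ has mean $\|A_j\|^2$ and variance at most $\alpha^2\|A_j\|^4$. The third mean square is therefore at most $\alpha^2\|A_j\|^2$.

Since $\pi\le\alpha^3\tau_1$, we obtain deterministic numbers $r_j\ge0$ with
$$\mathbb E(H_j-\|A_j\|)^2\le C\alpha^5\tau_1+r_j,\qquad\sum_jr_j\le C\alpha^2.$$
Replace $H_j$ by its median over $\mathcal O(\log d)$ repetitions. With probability at least $1-1/d$, every squared error is then at most four times this bound.

Put $J_1'=\{j:H_j^2>\alpha^2\tau_1\}$. For $j\in J_1'$, we have $\alpha^2\tau_1\le C(\|A_j\|^2+r_j)$. For $j\notin J_1'$, we have $\|A_j\|^2\le C(\alpha^2\tau_1+r_j)$. Summing these inequalities proves the two claims. ∎

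### EC.2.4. Estimation

Estimate (EC.1) by averaging $n$ independent copies of $Y\prod_l\langle y_l,z_l\rangle$. The same samples serve all choices of the $y_l$. Split
$$Y=\Big\langle A,\bigotimes_lz_l\Big\rangle+\Big\langle a,\bigotimes_lX_l-\bigotimes_lz_l\Big\rangle.$$
The first part gives an unbiased estimate. By (c), the vector $\langle y_l,z_l\rangle z_l$ is $(3\eta^{-2}+\tau_l/\pi_l)$-bounded, which controls its variance. By Cauchy–Schwarz, the second part contributes at most $C\alpha$ in absolute mean. Hence the mean absolute error is at most
$$C\alpha+C\Big(n^{-1}\prod_l(1+\tau_l/\pi_l)\Big)^{1/2}. \tag{EC.3}$$
There are at most $2^d$ targets. Once (EC.3) is $\mathcal O(\alpha)$, medians over $16d$ independent batches estimate all of them within $C\alpha$, except with probability $e^{-d}$.

*Noise-free samples.* Screen every group with $\tau_l\ge d^{-1/2}$, and replace $J_l$ by $J_l'$ and $S_l$ by $S_l\cap J_l'$. By Lemma EC.2, this changes (EC.1) by at most $C\alpha$. Use $\pi_l=\alpha^3$ in the screened groups and $\pi_l=\alpha^3d^{-1/2}$ in the others. Then (EC.2) holds and $\tau_l/\pi_l\le C\alpha^{-3}$ for all $l$. Thus $n=\widetilde{\mathcal O}(1)$ suffices, and the total cost is $\widetilde{\mathcal O}(d^{q/2}+d)$.

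*Noisy samples.* Omit screening and use $\pi_l=\alpha^3/(1+d\tau_l)$. Then (EC.2) holds. Since $\eta^2/d\le\tau_l\le T$, both $\tau_l/\pi_l$ and $\varsigma_l^{-2}$ are at most $Cd\alpha^{-3}$. The noise adds to each summand a centered term with variance at most
$$\sigma^2\prod_l\varsigma_l^{-2}\,\mathbb E\big[(1+\tau_l)^{2|R_l|}\langle y_l,z_l\rangle^2\big].$$
Each expectation here is bounded. Indeed, the weight $(1+\tau)^{2|R|}$ has mean at most $C$, because $d\pi\tau\le1$. After normalization, it keeps the inclusions independent and changes their probability to a value in $[\pi,\pi(1+C\tau)]$. Under that law, $\langle y,z\rangle$ has bounded variance and mean between $0$ and $C\tau|S|\sqrt{\pi\tau}\le C$.

Thus $n=\widetilde{\mathcal O}(d^q)$ suffices, and the total cost is $\widetilde{\mathcal O}(d^{q+1})$. This proves Proposition 3. ∎

## EC.3. Lower Bounds in Theorems 1 and 3

### EC.3.1. Hard Response Surfaces

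Fix $\epsilon<\epsilon'<\epsilon_p$, and let $Q$ attain (3). For an integer $m\ge p$, put $\nu=Q/m$ and $Z^2=\sum_{q\ge p}\binom mq\nu^q$. Then $e^{-Q}Z\to\epsilon_p$ as $m\to\infty$. Fix $m$ and $\kappa\in(0,1)$ such that $\nu\le T$ and $\kappa^me^{-Q}Z\ge\epsilon'$.

Take disjoint blocks $J_1,\dots,J_m\subseteq[d]$ of size $B=\lfloor d/m\rfloor$. Let $\psi_l(t)=\sum_{j\in J_l}\psi_{lj}(t_j)$, where $\psi_{lj}(0)=0$ and $\sum_j\int(\psi_{lj}')^2=1$. Define
$$w_\psi=\frac vZ\sum_{U\subseteq[m],\,|U|\ge p}\nu^{|U|/2}\prod_{l\in U}\psi_l.$$
By (1), $\|w_\psi\|=1$. Since $v(t)\ge\exp(-\sum_jt_j)$,
$$\sum_jt_j\le Q\ \text{ and }\ \min_l\psi_l(t)\ge\kappa\sqrt\nu\quad\Longrightarrow\quad w_\psi(t)\ge\epsilon'. \tag{EC.4}$$

For $1\le r\le\bar r=\lfloor(1-\kappa^2)B\rfloor$ and a uniformly random $r$-subset $R\subseteq J_l$, we will use
$$\psi_l(t)=\sum_{j\in J_l}\frac{\mathbf 1\{j\in R\}-r/B}{\sqrt{r(1-r/B)}}\ \phi_r(t_j),\qquad\phi_r(t)=\frac{t\wedge(\nu/r)}{\sqrt{\nu/r}}. \tag{EC.5}$$
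Taking $t=(\nu/r)\mathbf 1_R$ in each block gives $\psi_l(t)=\sqrt{\nu(1-r/B)}$. Hence $\max w_\psi\ge\epsilon'$ by (EC.4).

### EC.3.2. A Second-Moment Bound

**Lemma EC.3.** *Draw (EC.5) independently in each block, with $r$ uniform among the powers of $4$ in $[1,\bar r]$. Then there is $\lambda\le C/(d\log d)$ such that $\mathbb E\langle g,w_\psi\rangle^2\le\lambda^p\|g\|^2$ for all $g\in\mathscr H$.*

**Proof.** Given $r$, the coefficient vector in (EC.5) is exchangeable, has norm one, and sums to zero. It is therefore $1/(B-1)$-bounded. In the inner product $\int\phi'\tilde\phi'$, the functions $\phi_{4^i}$ have Gram matrix $(2^{-|i-i'|})$, whose operator norm is at most $3$. Averaging over the $L\asymp\log d$ scales shows that $\psi_l$ is $\lambda$-bounded with $\lambda=3/(L(B-1))$.

Let $g^U$ be the part of $g$ in (1) whose index sets consist of exactly one element of each $J_l$, $l\in U$. These parts are orthogonal. By Cauchy–Schwarz and independence,
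$$\mathbb E\langle g,w_\psi\rangle^2\le\sum_{|U|\ge p}\mathbb E\Big\langle g^U,v\prod_{l\in U}\psi_l\Big\rangle^2\le\sum_{|U|\ge p}\lambda^{|U|}\|g^U\|^2\le\lambda^p\|g\|^2.\qquad∎$$

**Proof of the lower bound in Theorem 1.** Run the algorithm on the zero function. Let $P$ project onto the span of the kernel sections at the sampled points and the returned point. By Lemma EC.3, some realization has $\|Pw_\psi\|^2\le(N+1)\lambda^p$. The function $w_\psi-Pw_\psi$ lies in the unit ball and vanishes at all these points. Its gap is therefore at least $\epsilon'-\sqrt{(N+1)\lambda^p}$. This exceeds $\epsilon$ unless $N\ge c\lambda^{-p}$. ∎

**Proof of the lower bound in Theorem 3.** Use Gaussian noise of variance $\sigma^2$. Lemma EC.3 gives $\mathbb Ew_\psi(t)^2\le\lambda^p$ for each $t$. Compare the laws of the algorithm's history under the objectives $0$ and $w_\psi$. Averaged over $\psi$, the Kullback–Leibler divergence of the first from the second is at most $N\lambda^p/(2\sigma^2)$. By Pinsker's inequality, the returned point $\widehat t$ under $w_\psi$ satisfies
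$$\mathbb Ew_\psi(\widehat t\,)\le\lambda^{p/2}+\sqrt{N\lambda^p}/\sigma.$$
The average gap thus exceeds $\epsilon$ unless $N\ge c\lambda^{-p}$. ∎

## EC.4. Lower Bounds in Theorem 2

### EC.4.1. Gaussian Masks

Choose $\eta>0$ so small that $(1-2\eta)(\epsilon'-3\eta)/(1+2\eta)>\epsilon$. We will construct independent random functions $w$ and $G$ with
$$\|w\|\le1+\eta,\qquad\max w\ge\epsilon',\qquad\mathbb E\|G\|^2\le\eta^3.$$
It suffices to show that any algorithm sampling $w+G$ within the budget has
$$\mathbb P\big(w(\widehat t\,)>\eta\big)\le\eta. \tag{EC.6}$$
Indeed, with probability at least $1-2\eta$, the objective $(w+G)/(1+2\eta)$ then lies in the unit ball and has gap at least $(\epsilon'-3\eta)/(1+2\eta)$.

Our masks have the form $G(t)=\langle\zeta,\Psi(t)\rangle$, where $\zeta$ is a standard Gaussian sequence and $\Psi(t)\in\ell^2$. For adaptively chosen points $t^1,t^2,\dots$, let $\Delta_ie_i$ be the Gram–Schmidt residual of $\Psi(t^i)$. Here $e_i$ is a unit vector, or zero if $\Delta_i=0$.

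Suppose that $w=\langle\xi,\Psi\rangle$ at $t^1,\dots,t^i$, and let $M>0$. Given the algorithm's random seed and its earlier samples, the $i$th sample of $w+MG$ has law
$$\mathrm{Normal}\big(\mu_i+\Delta_i\langle\xi,e_i\rangle,\ M^2\Delta_i^2\big). \tag{EC.7}$$
Here $\mu_i$ is a linear combination of the earlier samples whose coefficients depend only on the points. This holds because $e_i$ is determined by the past and is orthogonal to the directions of $\zeta$ already observed.

### EC.4.2. The Bound $d/\log d$

Let $w=w_\psi$, using (EC.5) independently with $r=\bar r$ in every block. Hoeffding (1963) shows that a sum of $r$ numbers sampled without replacement from a population in $[0,a]$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(ra^2))$. Since $0\le\phi_r\le\sqrt{\nu/r}$, for each fixed $t$ we obtain
$$\mathbb P(w(t)>\eta)\le\sum_l\mathbb P\big(|\psi_l(t)|>2^{-m}\eta\big)\le e^{-cd}.$$

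All realizations of $w$ lie in a subspace of dimension $D\le(d+1)^m$. Put $M=\sqrt{D/\eta^3}$, and let $\Psi$ list an orthonormal basis of that subspace, divided by $M$. Then $\mathbb E\|G\|^2=\eta^3$, and $w=\langle\xi,\Psi\rangle$ with $\|\xi\|=M$.

Let $\mathbb P_1$ and $\mathbb P_0$ be the joint laws of $w$ and the history when the sampled function is $w+G$ and $MG$, respectively. By (EC.7), each sample contributes at most $\log M+1$ to their divergence. Thus $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le CN\log d$.

Under $\mathbb P_0$, the returned point is independent of $w$. So the event $E=\{w(\widehat t\,)>\eta\}$ has $\mathbb P_0(E)\le e^{-cd}$. The data processing inequality gives
$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}\le\frac{C(N\log d+1)}d.$$
This proves (EC.6) for $N\le cd/\log d$. ∎

### EC.4.3. The Bound $d^{p/2}(\log d)^{-4p}$

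Choose $\delta>0$ and a smooth function $\phi$ that vanishes on $[0,\delta]$, with $\int(\phi')^2=1$ and $\phi(\nu)\ge\kappa\sqrt\nu$. Draw $j_l\in J_l$ uniformly and independently. Put $S=\{j_1,\dots,j_m\}$ and $\psi_l(t)=\phi(t_{j_l})$. Define
$$w=w_\psi h,\qquad h(t)=\prod_{j\notin S}\big(1-\beta t_j/\sqrt d\big),$$
where $\beta>0$ is fixed with $e^{\beta^2T/2}\le1+\eta$. Then $\|w\|^2=(1+\beta^2T/d)^{d-m}\le(1+\eta)^2$, and $w(\nu\mathbf 1_S)\ge\epsilon'$ by (EC.4).

Call $t$ *far* if $\sum_jt_j>\sqrt d\log^4d$. At far points,
$$|w|\le h\le\omega:=\exp\big(-\tfrac\beta2\log^4d\big).$$
Call $t$ a *hit* if it is not far and $t_j>\delta$ for at least $p$ indices $j\in S$. At points that are neither far nor hits, $w=0$.

The values at far points are tiny, but exact samples could still reveal them. To mask them, let $(a_i)$ be an orthonormal basis of the Sobolev space $H^2[0,T]$. The sum $\Theta=\sum_i\big(a_i(0)^2+\int(a_i')^2\big)$ is finite, because evaluations of a function and its derivative are uniformly bounded functionals on $H^2$. Let $\Psi(t)$ have the entries
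$$\sqrt{\eta^3/2}\ d^{-|u|}\,v(t)\prod_{j\in u}a_{i_j}(t_j),\qquad u\subseteq[d],\quad(i_j)\in\mathbb N^u.$$
Then $\mathbb E\|G\|^2=\frac12\eta^3(1+\Theta/d^2)^d\le\eta^3$.

**Lemma EC.4.** *Let $\mathcal X$ be any set of at most $n=d^p$ points that contains no hit. Then there is $\xi\in\ell^2$ with $w=\langle\xi,\Psi\rangle$ on $\mathcal X$ and $\|\xi\|\le\omega\exp(C\log^3d)=o(1)$.*

**Proof.** Assign to a finite expression $\sum_ic_i\prod_{j\in u_i}b_{ij}(t_j)$ the *cost*
$$\sum_i|c_i|\prod_{j\in u_i}\big(d\,\|b_{ij}\|_{H^2}\big).$$
The cost of a function on a finite set is the infimum of the costs of expressions that agree with it there. Cost is subadditive. It is also submultiplicative, since $\|bb'\|_{H^2}\le d\|b\|_{H^2}\|b'\|_{H^2}$ for large $d$.

An expression of cost $K$, multiplied by $v$, equals $\langle\xi,\Psi\rangle$ for some $\xi$ with $\|\xi\|\le CK$. It therefore suffices to bound the cost of $w/v$ on $\mathcal X$. Put
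$$\ell=2\lceil\log_2(n+1)\rceil,\qquad\rho=d^{-8\ell}.$$

*Step 1: Separating clusters.* For each $j$, sort the $j$th coordinates of the points of $\mathcal X$, and cut the list into runs at every gap larger than $\rho/n$. Each run has diameter at most $\rho$. Two points belong to the same *cluster* if they lie in the same run for every $j$.

A *test* is the indicator that $t_j$ lies in a given run, or the complement of that indicator. Smooth interpolation across the gaps shows that each test has cost at most $\Lambda=Cd(n/\rho)^2$ on $\mathcal X$.

We claim that, on a union of at most $2^i$ clusters, the indicator of each cluster has cost at most $(n\Lambda)^i$. This is clear for $i=0$. For the induction step, suppose that a cluster passes a test that at most half of the clusters pass. Multiply that test by the expression supplied by induction on the passing clusters. This gives cost at most $\Lambda(n\Lambda)^{i-1}$.

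Any two clusters are separated by a test and its complement, so this argument covers all clusters but at most one. The indicator of the remaining cluster is one minus the sum of the others, which proves the claim. Consequently, every cluster indicator has cost at most $\exp(C\log^3d)$ on $\mathcal X$.

*Step 2: Inside a cluster.* Suppose that a cluster contains a far point $t^\circ$. Put $y_j=t_j-t_j^\circ$ and $y_u=\prod_{j\in u}y_j$. All costs in this step refer to this cluster, on which $|y_j|\le\rho$.

The cost of $y_j$ is at most $d^2$. The cost of $y_j^2$ is at most $d^2\sqrt\rho$. Indeed, $y_j^2$ agrees with $y_j^2\chi(y_j/\rho)$ for a fixed smooth cutoff $\chi$, and the latter has $H^2$ norm at most $C\sqrt\rho$.

Let $|u|=\ell$. Since $\binom\ell{\ell/2}>n$, the monomials $y_{u'}$ with $u'\subseteq u$ and $|u'|=\ell/2$ are linearly dependent on the cluster. Solving for a term with the largest absolute coefficient gives
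$$y_{u'}=\sum_{u''\ne u'}c_{u''}y_{u''},\qquad|c_{u''}|\le1.$$
Multiply by $y_{u\setminus u'}$. The left side becomes $y_u$. Every monomial on the right has degree $\ell$ and contains a square, because $u''$ meets $u\setminus u'$. Hence $y_u$ has cost at most $2^\ell d^{2\ell}\sqrt\rho\le d^{-\ell}$.

Split an arbitrary $u$ into sets of size $\ell$ and a remainder. This shows that $y_u$ has cost at most $d^{3\ell-|u|}$. Now
$$h=h(t^\circ)\prod_{j\notin S}(1-\lambda_jy_j)\quad\text{with }|\lambda_j|\le1.$$
Expanding the product bounds the cost of $h$ by $\omega d^{3\ell}(1+1/d)^d$. The cost of $w_\psi/v$ is at most $Cd^m$. Thus $w/v$ has cost at most $\omega\exp(C\log^2d)$ on the cluster.

*Step 3: Combining clusters.* On a cluster without far points, $w=0$. For each other cluster, multiply the expression from Step 2 by the indicator from Step 1. Summing over at most $n$ clusters proves the lemma. ∎

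**Completion of the proof of Theorem 2.** Let $N\le cd^{p/2}(\log d)^{-4p}$, and count $\widehat t$ as one more design point.

First let the algorithm sample $G$ alone. Its design points are then independent of $S$. A point that is not far has at most $\delta^{-1}\sqrt d\log^4d$ coordinates above $\delta$. The probability of any hit is therefore at most
$$(N+1)\binom mp\Big(\frac{\sqrt d\log^4d}{\delta B}\Big)^p\le\frac\eta2,$$
provided $c$ is small.

Next fix $S$, and stop the algorithm just before it samples its first hit. The stopped history, including the random seed, determines whether a hit occurs. Compare its laws under $G$ and under $w+G$.

For each history, apply Lemma EC.4 to the sampled points. The shift $\Delta_i\langle\xi,e_i\rangle$ in (EC.7) depends only on the first $i$ points and the values of $w$ there. Hence this one vector $\xi$ can be used at every step of that history. If $\Delta_i=0$, the two conditional laws coincide. By the chain rule and Bessel's inequality, the divergence between the stopped laws is
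$$\frac12\,\mathbb E\sum_i\langle\xi,e_i\rangle^2\le\frac12\,\omega^2\exp(2C\log^3d)=o(1),$$
uniformly in $S$.

By Pinsker's inequality, the probability of a hit under $w+G$ is at most $\eta/2+o(1)$. If there is no hit, then $w(\widehat t\,)\le\omega\le\eta$. This proves (EC.6) and completes the proof. ∎
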